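\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{Screened two-sample Wald-type tests and the exact maximin power under contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two independent samples often have to be compared on many parameters at once, in the presence of outliers. Ghosh, Martin, Basu and Pardo showed that Wald-type statistics built on minimum density power divergence estimators have a non-central chi-square limit when a fraction $\eps/\sqrt n$ of the data is contaminated. For a hypothesis with $r$ restrictions, the worst contamination shifts the normal vector behind that limit by at least $\eps\sqrt r$, and no choice of influence function avoids this. We construct Wald-type statistics, for general regular models and composite hypotheses, that keep the $\chi^2_r$ null limit and lose arbitrarily little efficiency. Their shift is governed by a moment of logarithmic order of the influence function, in place of its supremum. In the multivariate Behrens--Fisher problem it is $O(\eps\log(2+r/\eps))$. For observations with $r$ independent coordinates from a regular family, we find the limit as $r\to\infty$ of the local asymptotic maximin power over all tests, and show that the new tests attain it. Contamination costs no power if and only if $\eps=o(r^{1/4}/\sqrt{\log r})$, whereas the earlier tests have trivial maximin power once $\eps\gg r^{-1/4}$.
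\end{abstract}

\section{Introduction}\label{sec:intro}

Clinical trials, biological experiments and reliability studies compare two independent groups, often on many measurements. A few wrong records can decide such a comparison, so one wants a test whose level and power survive a small fraction of arbitrary outliers. This paper asks how large that fraction may be when the hypothesis has many restrictions.

Let $\{P_\theta:\theta\in\Theta\}$ be a model with densities $f_\theta$, where $\Theta\subset\R^p$ is open. We have independent samples of sizes $n_1=n$ and $n_2=m$, with parameters $\theta_1$ and $\theta_2$. For a function $\psi$ with values in $\R^r$, the problem is to test
\begin{equation}\label{eq:hyp}
H_0:\psi(\theta_1,\theta_2)=0\quad\text{against}\quad H_1:\psi(\theta_1,\theta_2)\neq0 .
\end{equation}
Extending one-sample work such as \citet{GMMP}, \citet{GMBP} tested (\ref{eq:hyp}) with a Wald-type statistic based on the minimum density power divergence estimator (MDPDE) of \citet{BHHJ}. Their most general limit theorem (Theorem 3.6 there, which includes the null and contiguous limits) allows a fraction $\eps/\sqrt{n_i}$ of each sample to sit at a fixed point. The statistic then behaves like the squared length of a normal vector, which the outliers shift by $\eps$ times the standardized influence function. A bounded influence function gives a bounded shift. However, the worst shift is never smaller than $\eps\sqrt r$, as we recall below.

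The classical optimality theory does not remove this factor. \citet{HR} and \citet{Muller} find optimal robust Wald-type tests, but only among those based on asymptotically linear estimators. The optimal divergences of \citet{RBGB} also lead to estimators of this kind. Tests that are asymptotically maximin among all tests are known for a real parameter of interest \citep{HC,Wang,Rieder}. Tukey's median has a dimension-free contamination error \citep{CGR}, but its risk bound includes an estimation error of order $\sqrt{r/n}$, while a Wald test detects departures of order $r^{1/4}/\sqrt n$.

The closest work in high dimensions is that of \citet{CHLLN}. They determine, up to polylogarithmic factors, the sample size needed to test a normal mean with identity covariance under oblivious or adaptive corruption. Their bounds already show that oblivious outliers can be far less harmful than the factor $\sqrt r$ suggests. \citet{TCLY} give rates for mean testing with heavy-tailed inliers. These results concern means and orders of magnitude, and provide neither a limit law nor a power function.

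We prove two results. The first, Theorem \ref{thm:main}, improves the theorem of \citet{GMBP} in its own setting of general models and composite hypotheses. We modify the statistic so that the non-central chi-square approximation holds under arbitrary contaminating laws, with a shift of order $\eps\gamma_q$. Here $\gamma_q$ bounds the $L^q$ norms of the one-dimensional projections of the standardized influence function, and $q$ is of order $\log(2+p/\eps^2)$. The second, Theorem \ref{thm:exact}, concerns product models. It gives the exact limit of the maximin power over all tests, including the logarithmic factor and its constant, and shows that the modified statistics attain it.

The construction learns from one part of the sample which region of the sample space to discard. Filtering of outliers goes back to \citet{DKKLMS}, and the idea of learning an intersection of half-spaces on held-out data is due to \citet{CHLLN}. We also use Neyman's orthogonalization and Le Cam's one-step estimator. The bound on all tests combines the mixture method \citep{IS} with contamination in a hidden direction, as in \citet{DKS}. The new ingredients are a selection rule that loses nothing in the leading constant (Lemma \ref{lem:screen}) and a matching contamination that works without normality (Lemma \ref{lem:hidden}).

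Section \ref{sec:prelim} collects the assumptions and the facts needed about the MDPDE. Section \ref{sec:simple} builds the estimator and the test of complete homogeneity. Section \ref{sec:general} treats general composite hypotheses, and Section \ref{sec:exact} the exact maximin power. Section \ref{sec:end} discusses the limits of the results. The proofs are in Appendix \ref{app}.

\subsection{The minimum density power divergence estimator: Efficiency and worst-case shift}\label{sec:prelim}

We write $Pg=\int g\,dP$ and use $|\cdot|$ for the Euclidean norm. The upper $\alpha$-quantile of the non-central law $\chi^2_r(\delta)$ is $\chi^2_{r,\alpha}(\delta)$.

\medskip\noindent\textbf{Assumption (A):}
\begin{enumerate}
\item $m/(m+n)\to\omega\in(0,1)$. We put $\omega_1=\omega$ and $\omega_2=1-\omega$.
\item The model is regular: $\theta\mapsto\sqrt{f_\theta}$ is continuously Fr\'echet differentiable in $L^2$, with derivative $\frac12u_\theta\sqrt{f_\theta}$, and $I(\theta)=P_\theta u_\theta u_\theta^T$ is non-singular.
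\item The $p\times r$ matrices $\Psi_i=\partial\psi^T/\partial\theta_i$, $i=1,2$, are continuous and have rank $r$.
\end{enumerate}

Fix $\eps>0$ and a point $(\theta_{10},\theta_{20})$ of $H_0$. In a \emph{local sequence of radius $\eps$}, sample $i$ is i.i.d.\ from
\begin{equation}\label{eq:local}
G_{in}=\Big(1-\frac{\eps}{\sqrt{n_i}}\Big)P_{\theta_{in}}+\frac{\eps}{\sqrt{n_i}}\,Q_{in},
\qquad \sqrt{n_i}(\theta_{in}-\theta_{i0})\to\Delta_i .
\end{equation}
The probability measures $Q_{in}$ are arbitrary. The choice $Q_{in}=P_{\theta_{in}}$ means no contamination, and mixtures with $P_{\theta_{in}}$ cover all smaller radii. The sequence is \emph{null} if $\psi(\theta_{1n},\theta_{2n})=0$. With $\Psi_i$ evaluated at $(\theta_{10},\theta_{20})$, let
\[
W=\sqrt{\omega_1}\,\Psi_1^T\Delta_1+\sqrt{\omega_2}\,\Psi_2^T\Delta_2 .
\]
This vector is zero for null sequences.

The MDPDE with tuning parameter $\beta$ has the estimating function $u_\theta f_\theta^\beta-P_\theta(u_\theta f_\theta^\beta)$. Let $s_\theta$ be this function, standardized to have identity covariance. Put
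\[
D_\theta=P_\theta s_\theta u_\theta^T,\qquad \Sigma(\theta)=(D_\theta^TD_\theta)^{-1}.
\]
The influence function of the MDPDE is $D_\theta^{-1}s_\theta$ and its asymptotic covariance is $\Sigma(\theta)$. We use only the following properties, so other estimating functions may be substituted.

\medskip\noindent\textbf{Assumption (B):}
\begin{enumerate}
\item $P_\theta s_\theta=0$, $P_\theta s_\theta s_\theta^T=I_p$, $\sup_{\theta,x}|s_\theta(x)|\le M<\infty$, and $\Sigma$ is continuous.
\item There are $\lambda,\kappa\in(0,1]$ such that, for all $\theta\in\Theta$ and $a\in\R^p$,
\[
|D_\theta a|^2\ge\lambda\,a^TI(\theta)a,\qquad P_\theta|a^Tu_\theta|\ge\kappa\,\{a^TI(\theta)a\}^{1/2}.
\]
\end{enumerate}
\textbf{Assumption (C):} There is a one-sample estimator that is $\sqrt n$-consistent under all sequences of the form (\ref{eq:local}), around every point of $\Theta$.

\medskip
Our statements are local, so $\Theta$ may be replaced by a neighbourhood of the parameter values under study. After such a replacement, the second part of (B) merely names two positive constants; $\lambda$ is a lower bound for the efficiency. For Euclidean data, the minimum Kolmogorov distance estimator satisfies (C) whenever $\theta$ is a continuous function of the distribution function \citep[see][]{DL}. For $q\ge2$ we let $\gamma_q$ be any number with
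\[
\gamma_q\ge\sup_{\theta}\sup_{|v|=1}\big(P_\theta|v^Ts_\theta|^q\big)^{1/q}.
\]

Put $S=\sum_i\omega_i\Psi_i^T\Sigma(\theta_{i0})\Psi_i$ and $\delta=W^TS^{-1}W$. Let $Q_{in}$ be the point mass at $x_i$. Under their regularity conditions, \citet[Theorem 3.6]{GMBP} obtain for their statistic the limit
\begin{equation}\label{eq:old}
\chi^2_r\big(|S^{-1/2}W+B(x_1,x_2)|^2\big),\qquad
B(x_1,x_2)=\eps S^{-1/2}\sum_i\sqrt{\omega_i}\,\Psi_i^TD_{\theta_{i0}}^{-1}s_{\theta_{i0}}(x_i).
\end{equation}
Under $P_{\theta_{10}}\times P_{\theta_{20}}$, the vector $B$ has mean zero and covariance $\eps^2I_r$. Taking the trace gives
\begin{equation}\label{eq:barrier}
\sup_{x_1,x_2}|B(x_1,x_2)|\ge\eps\sqrt r .
\end{equation}
This is the classical lower bound on self-standardized sensitivity \citep{KW,HRRS}. It applies to every Wald-type statistic with a limit of the form (\ref{eq:old}), whatever its influence function. To have level $\alpha$ for all null sequences, such a test needs a critical value of at least $\chi^2_{r,\alpha}(\eps^2r)$. Its power is then at most $\alpha$ whenever $\delta\le\eps^2r$, even on clean data.

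\section{A Screened Test for the Simple Two-Sample Problem}\label{sec:simple}

We begin with $H_0:\theta_1=\theta_2$. Outliers that cause a large shift must collect in the tail of some projection $v^Ts_\theta$. The model gives such a tail little mass, so an excess there can be detected and the tail can be removed cheaply.

Fix $\eta\le1/10$ with $1/\eta$ a positive integer, and put
\[
C_0=\frac{800\,\gamma_4^4}{\kappa^2\lambda^2\eta^5}.
\]
A \emph{screen} is a finite subset $\mathcal V$ of the unit ball of $\R^p$, together with numbers
\[
q\ge8,\qquad L\ge\max(1,\log\#\mathcal V),\qquad \gamma\ge\sup_\theta\max_{v\in\mathcal V}\big(P_\theta|v^Ts_\theta|^q\big)^{1/q}.
\]
Its \emph{threshold} is
\begin{equation}\label{eq:t}
t=\gamma\,\{C_0(1+L/\eps^2)\}^{1/q}.
\end{equation}
The \emph{standard screen} is an $\eta$-net of the unit sphere with at most $(3/\eta)^p$ points, with $L=p\log(3/\eta)$ and $\gamma=\gamma_q$. We use it throughout Sections \ref{sec:simple} and \ref{sec:general}.

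Split a sample of size $n$ into two blocks of size $\lfloor\eta n\rfloor$ and a third block containing the rest. Write $\mathbb P^{(j)}$ for the average over block $j$.

\medskip\noindent\emph{Step 1.} From the first block compute the estimator $\tilde\theta$ of Assumption (C), rounded to a grid of mesh $1/n$. The rounding makes all later choices measurable. In the next two steps, $P$, $s$ and $u$ are evaluated at $\tilde\theta$.

\medskip\noindent\emph{Step 2.} For each integer $k\ge0$ with $2^kt<M$, call the sets
\[
A_{k,v}=\{x:|v^Ts(x)|>2^kt\},\qquad v\in\mathcal V,
\]
the \emph{cuts} of level $k$. Let $\mathcal U_k$ be the family of unions of $J_k=4^k/\eta$ such cuts, with repetitions allowed. For $U\in\mathcal U_k$, Assumption (B) and the Cauchy--Schwarz inequality give
\[
|P(\one_Ua^Tu)|\le\kappa^{-1}\sqrt{P(U)}\,P|a^Tu|,\qquad a\in\R^p .
\]
By the Hahn--Banach theorem in $L^1(P)$, there is a function $\phi_U$ with $\sup_x|\phi_U(x)|\le\kappa^{-1}\sqrt{P(U)}$ and $P(\phi_Uu)=P(\one_Uu)$. Set
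\[
h_U=\one_U-\phi_U-P(\one_U-\phi_U),\qquad \widehat U_k\in\arg\max_{U\in\mathcal U_k}\mathbb P^{(2)}h_U .
\]
Thus $\widehat U_k$ has the largest estimated excess mass; the term $\phi_U$ removes the effect of the error in $\tilde\theta$. Let $w$ be the indicator of the complement of $\bigcup_k\widehat U_k$.

\medskip\noindent\emph{Step 3.} Put $g=ws-P(ws)$, $\widehat D=Pgu^T$ and $\widehat V=Pgg^T$. The \emph{screened estimator} and its covariance estimate are
\[
\widehat\theta=\tilde\theta+\widehat D^{-1}\mathbb P^{(3)}g,\qquad
\widehat\Sigma=(1-2\eta)^{-1}\widehat D^{-1}\widehat V(\widehat D^{-1})^T .
\]

Applying these steps to each sample gives $(\widehat\theta_i,\widehat\Sigma_i)$, $i=1,2$. The statistic for complete homogeneity is
\begin{equation}\label{eq:simple}
(\widehat\theta_1-\widehat\theta_2)^T\big(\widehat\Sigma_1/n+\widehat\Sigma_2/m\big)^{-1}(\widehat\theta_1-\widehat\theta_2).
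\end{equation}

\subsection{Asymptotic Properties of the Screened Estimator}

The behaviour of (\ref{eq:simple}) rests on the following one-sample result, in which we drop the index $i$. Let $\mathcal F_n$ be the $\sigma$-field generated by the first two blocks.

\begin{theorem}\label{thm:est}
Let Assumptions (A)--(C) hold, and let the sample follow (\ref{eq:local}) around some $\theta_0\in\Theta$.
\begin{enumerate}
\item With probability tending to one, $\Sigma(\theta_0)\preceq\widehat\Sigma\preceq(1-2\eta)^{-2}\Sigma(\theta_0)$.
\item We have $\sqrt n(\widehat\theta-\theta_n)=\widehat\Sigma^{1/2}(Z_n+b_n)+o_P(1)$. The conditional law of $Z_n$ given $\mathcal F_n$ converges in probability to $N(0,I_p)$. The vector $b_n$ is $\mathcal F_n$-measurable and bounded, and it is $o_P(1)$ if there is no contamination.
\item $\limsup_n\Pr\{|b_n|>(1+5\eta)\eps t\}\le\frac12e^{-p/\eta}$.
\end{enumerate}
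\end{theorem}

The consequences for (\ref{eq:simple}) are the case $\psi=\theta_1-\theta_2$ of the next section.

\section{General Composite Hypotheses}\label{sec:general}

Let $\widehat\psi$ and $\widehat\Psi_i$ be the values of $\psi$ and $\Psi_i$ at $(\widehat\theta_1,\widehat\theta_2)$. The \emph{screened Wald-type statistic} for (\ref{eq:hyp}) is
\[
T_{m,n}=\widehat\psi^T\Big(\frac1n\widehat\Psi_1^T\widehat\Sigma_1\widehat\Psi_1+\frac1m\widehat\Psi_2^T\widehat\Sigma_2\widehat\Psi_2\Big)^{-1}\widehat\psi .
\]
We set it to zero if an estimator falls outside $\Theta$. From now on $\mathcal F_n$ is generated by the first two blocks of both samples.

\subsection{Asymptotic Properties}

On clean data the statistic has the usual calibration.

\begin{theorem}\label{thm:null}
Let Assumptions (A)--(C) hold, and suppose there is no contamination. Then $T_{m,n}$ converges in law to $\chi^2_r$ under $H_0$, and tends to infinity in probability under every fixed alternative.
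\end{theorem}

\subsection{Robustness Properties}

The next theorem takes the place of (\ref{eq:old}).

\begin{theorem}\label{thm:main}
Let Assumptions (A)--(C) hold, and use the standard screen with any $q\ge8$. Along every local sequence of radius $\eps$ there are $\mathcal F_n$-measurable $r$-vectors $W_n$ and $B_n$ such that
\[
\sup_x\Big|\Pr(T_{m,n}\le x\mid\mathcal F_n)-F_{\chi^2_r(|W_n+B_n|^2)}(x)\Big|\longrightarrow0\quad\text{in probability},
\]
where $F$ denotes the distribution function. These vectors have the following properties.
\begin{enumerate}
\item With probability tending to one, $(1-2\eta)^2\delta\le|W_n|^2\le\delta$.
\item Without contamination, $B_n=o_P(1)$. In general $\limsup_n\Pr(|B_n|>b^*)\le e^{-p/\eta}$, where
\[
b^*=\sqrt2\,(1+5\eta)\,\eps\,\gamma_q\Big\{C_0\Big(1+\frac{p\log(3/\eta)}{\eps^2}\Big)\Big\}^{1/q}.
\]
In particular, $b^*\le6\eps\gamma_q$ for $q=\log\{C_0(1+p\log(3/\eta)/\eps^2)\}$.
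\end{enumerate}
\end{theorem}

The bound $b^*$ does not involve the supremum $M$. Since the contaminating laws may change with $n$, the conclusions are uniform over them. There is no conflict with (\ref{eq:barrier}), because the estimating function $g$ is chosen in response to the contamination.

\begin{corollary}\label{cor:test}
In the setting of Theorem \ref{thm:main}, suppose that $\alpha'=\alpha-e^{-p/\eta}>0$. Reject $H_0$ when $T_{m,n}>\chi^2_{r,\alpha'}(b^{*2})$. This test has asymptotic level at most $\alpha$ along every null sequence of radius $\eps$. Along every local sequence of that radius, the lower limit of its power is at least
\[
\Pr\Big\{\chi^2_r\Big(\{(1-2\eta)\sqrt\delta-b^*\}_+^2\Big)>\chi^2_{r,\alpha'}(b^{*2})\Big\}-e^{-p/\eta}.
\]
\end{corollary}

\begin{example}[Multivariate Behrens--Fisher problem]\normalfont
Consider testing the equality of the means of two $r$-variate normal laws with unknown and unrelated covariance matrices, so that $p=r(r+3)/2$. By affine equivariance, the constants in Assumption (B) for the MDPDE do not depend on $\theta$. Each $a^Tu_\theta$ is a polynomial of degree at most two. Its $L^q$ norm is therefore at most $q-1$ times its $L^2$ norm \citep[Chapter 5]{Janson}. The inequality $\|f\|_2^3\le\|f\|_1\|f\|_4^2$ then allows $\kappa=1/9$.

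As $\beta\downarrow0$, $s_\theta$ converges to the standardized score in every $L^q$. For given $r$ and $q$ and all small $\beta>0$, we may thus take $\lambda=1/2$, $\gamma_4=4$ and $\gamma_q=q$. Then $C_0$ depends on $\eta$ alone, and Theorem \ref{thm:main} gives
\[
b^*\le C(\eta)\,\eps\log(2+r/\eps).
\]
This should be compared with the lower bound $\eps\sqrt r$ in (\ref{eq:barrier}). For small $\beta$ and $\eta$, the non-centrality on clean data is arbitrarily close to that of the classical Wald statistic.
\end{example}

\section{The Case of Independent Coordinates: Exact Maximin Power}\label{sec:exact}

We now compare the screened tests with all tests. Start from a model $\{F_\vartheta\}$ with a parameter of fixed dimension $d$, and a real restriction $\psi_0(\vartheta_1,\vartheta_2)=0$. Suppose that they satisfy Assumptions (A) and (C). Fix a null point $(\vartheta_{10},\vartheta_{20})$, and let $I_{(i)}$ and $\dot\psi_i$ be the information matrices and the partial gradients there. Put
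\[
\sigma_i=\big(\omega_i\,\dot\psi_i^TI_{(i)}^{-1}\dot\psi_i\big)^{1/2},
\]
and scale $\psi_0$ so that $\sigma_1^2+\sigma_2^2=1$.

Each observation now has $r$ independent coordinates, and the restriction is tested in all of them:
\[
P_\theta=F_{\vartheta^1}\times\dots\times F_{\vartheta^r},\qquad
\psi(\theta_1,\theta_2)=\big(\psi_0(\vartheta_1^j,\vartheta_2^j)\big)_{j\le r},\qquad
\theta_{i0}=(\vartheta_{i0},\dots,\vartheta_{i0}).
\]
Here $p=dr$, and the non-centrality of the classical Wald statistic is $|W|^2$. The contaminating laws remain arbitrary; they need not be products. For $\alpha\in(0,1)$, the local asymptotic maximin power is
\[
\Pi_r(\eps,\rho)=\sup_{(\varphi_n)}\ \inf_{|W|\ge\rho}\ \liminf_{n\to\infty}E\varphi_n .
\]
The infimum is over local sequences of radius $\eps$ with $|W|\ge\rho$. The supremum is over all sequences of tests such that $\limsup_nE\varphi_n\le\alpha$ along every null sequence of radius $\eps$.

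\begin{theorem}\label{thm:exact}
Suppose that, as $r\to\infty$,
\[
\frac{\eps_r\sqrt{\log r}}{r^{1/4}}\to\bar\eps\in[0,\infty],\qquad \frac{\rho_r}{r^{1/4}}\to\bar\rho\in(0,\infty).
\]
Then, with $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$,
\begin{equation}\label{eq:exact}
\lim_{r\to\infty}\Pi_r(\eps_r,\rho_r)=
\Phi\left(\frac{\bar\rho\,\{\bar\rho-2(\sigma_1+\sigma_2)\bar\eps\}_+}{\sqrt2}-z_{1-\alpha}\right).
\end{equation}
Whenever this limit exceeds $\alpha$, it is attained by screened Wald-type tests that use two screens for each sample.
\end{theorem}

No moment of the score beyond the second is assumed, and the model enters only through $\sigma_1+\sigma_2$.

At $\bar\eps=0$, the right side of (\ref{eq:exact}) is the limiting power of the classical Wald test on clean data. Hence protection against contamination costs no power if and only if $\eps_r=o(r^{1/4}/\sqrt{\log r})$. In contrast, suppose that $\eps_rr^{1/4}\to\infty$. Since $\delta\le|W|^2$, (\ref{eq:barrier}) shows that every level-$\alpha$ Wald-type test obeying (\ref{eq:old}) has maximin power at most $\alpha$ for large $r$. Throughout the range
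\[
r^{-1/4}\ll\eps\ll r^{1/4}/\sqrt{\log r},
\]
which includes every fixed radius, screening therefore raises the guaranteed power from at most $\alpha$ to the full classical value.

When it exceeds $\alpha$, (\ref{eq:exact}) is also the limiting maximin power for testing $|\mu|\le b$ against $|\mu|\ge\rho_r-b$ from one $N(\mu,I_r)$ observation, with $b=(\sigma_1+\sigma_2)\eps_r\sqrt{\log r}$. This is a tolerant testing problem of the kind studied by \citet{KMWB}. The content of the theorem is the identification of $b$.

\begin{example}[Poisson, binomial, exponential and normal coordinates]\normalfont
For homogeneity in a one-parameter family, $\sigma_i=\sqrt{\omega_i}$. With equal sample sizes, the limiting maximin power exceeds $\alpha$ exactly when $\bar\rho>2\sqrt2\,\bar\eps$. The answer is the same for Poisson counts, binomial responses and exponential lifetimes. For normal means with unknown standard deviations, equal to $\varsigma_1$ and $\varsigma_2$ at the null point,
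\[
\sigma_1+\sigma_2=\frac{\sqrt\omega\,\varsigma_1+\sqrt{1-\omega}\,\varsigma_2}{\{\omega\varsigma_1^2+(1-\omega)\varsigma_2^2\}^{1/2}} .
\]
\end{example}

\section{Concluding remarks}\label{sec:end}

The factor $\sqrt r$ in the worst-case shift of robust Wald-type tests comes from fixing the influence function in advance. Learning a trimming region from a small part of the data replaces it by a moment of logarithmic order and preserves the chi-square calibration. In product models the remaining factor is $\sqrt{\log r}$, and no test improves on it, even in the constant.

The gain is for large $r$. We have not optimized $C_0$, and we claim no advantage for small $r$ or small samples. The sample sizes tend to infinity before $r$ does, and we do not quantify how fast $r$ may grow with $n$. Step 2, as described, takes time exponential in $p$. Optimality is proved only for product models and for separations of order $r^{1/4}$. Exact constants for dependent coordinates and for larger separations are left open.

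\appendix
\section{Proof of Results}\label{app}

\subsection{Proof of Theorem \ref{thm:est}}\label{app:est}

For later use, we allow Step 2 to be run with one or two screens. In the second case $w$ vanishes on the sets selected by either screen.

The estimator $\tilde\theta$ is independent of the last two blocks, and $\sqrt n(\tilde\theta-\theta_0)$ is tight. By conditioning, it suffices to treat an arbitrary non-random sequence $\tilde\theta=\theta_0+O(n^{-1/2})$. We write $P,s,u,D$ for the quantities at $\tilde\theta$, and $Q=Q_n$.

By Assumption (A), $\theta\mapsto f_\theta$ is continuously differentiable in $L^1$, with derivative $u_\theta f_\theta$. Hence $G_n-P\to0$ in total variation. Moreover, uniformly over functions $h$ that are bounded by a fixed constant and satisfy $Ph=0$,
\begin{equation}\label{eq:drift}
\sqrt n\,G_nh=P(hu^T)\sqrt n(\theta_n-\tilde\theta)+\eps Qh+o(1).
\end{equation}

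\begin{lemma}\label{lem:screen}
For each screen, $P(\bigcup_k\widehat U_k)\le2/(C_0\eta)$. Outside an event of probability at most $3e^{-L/\eta}+o(1)$,
\[
\max_{v\in\mathcal V}Q\big(w|v^Ts|\big)\le(1+3\eta)t .
\]
\end{lemma}

\noindent\emph{Proof.} By Markov's inequality, (\ref{eq:t}) and $q\ge8$, every $U\in\mathcal U_k$ satisfies
\[
P(U)\le J_k2^{-kq}(\gamma/t)^q\le\tau_k:=\frac{2^{-6k}}{\eta C_0(1+L/\eps^2)} .
\]
Summing over $k$ proves the first claim.

By construction, and because $\kappa\le1$,
\[
Ph_U=0,\qquad P(h_Uu)=0,\qquad \sup_x|h_U-\one_U|\le3\sqrt{\tau_k}/\kappa,\qquad Ph_U^2\le4\tau_k/\kappa^2 .
\]
Let $Z(U)=\sqrt n\,\mathbb P^{(2)}h_U$. By (\ref{eq:drift}), $EZ(U)=\eps Qh_U+o(1)$. The $\lfloor\eta n\rfloor$ summands are bounded and have variance at most $4\tau_k/\kappa^2+o(1)$. Bernstein's inequality gives
\[
\Pr\Big\{|Z(U)-EZ(U)|>4\kappa^{-1}\sqrt{\tau_kJ_kL/\eta}\Big\}\le2e^{-2J_kL}+o(1).
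\]
The number of levels does not depend on $n$, and $\#\mathcal U_k\le e^{J_kL}$. Also $\sum_k2e^{-J_kL}\le3e^{-L/\eta}$. So outside an event of the stated probability, for all $k$ and all $U\in\mathcal U_k$,
\begin{align}
|Z(U)-\eps Q(U)|&\le\frac{\sqrt{\tau_k}}{\kappa}\Big(5\sqrt{J_kL/\eta}+3\eps\Big)\notag\\
&\le\frac{5\cdot4^{-k}}{\kappa\,\eta^{3/2}\sqrt{C_0}}\cdot\frac{\sqrt L+\eps}{\sqrt{1+L/\eps^2}}
\le\frac{\eps}{4J_k}.\label{eq:acc}
\end{align}
The last step uses $\sqrt L+\eps\le\sqrt2\,\eps\sqrt{1+L/\eps^2}$ and $C_0\ge800\kappa^{-2}\eta^{-5}$.

Assume (\ref{eq:acc}), and let $A$ be any cut of level $k$. For each of the $J_k$ cuts forming $\widehat U_k$, consider the part covered by none of the others. These parts are disjoint, so one of them has $Q$-mass at most $1/J_k$. Replacing the corresponding cut by $A$ gives a set $U'\in\mathcal U_k$ with
\[
Q(U')\ge Q(\widehat U_k)-1/J_k+Q(A\setminus\widehat U_k).
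\]
On the other hand $Z(U')\le Z(\widehat U_k)$, so (\ref{eq:acc}) gives $Q(U')\le Q(\widehat U_k)+1/(2J_k)$. Therefore
\[
Q(w\one_A)\le Q(A\setminus\widehat U_k)\le\frac{3}{2J_k}=\frac32\,\eta\,4^{-k}.
\]
Finally, $|v^Ts|\le t+\sum_k2^kt\,\one_{A_{k,v}}$ at every point. Multiplying by $w$ and integrating gives $Q(w|v^Ts|)\le t+\frac32\eta t\sum_k2^{-k}\le(1+3\eta)t$. \done

\medskip\noindent\emph{Part 1.} With at most two screens, $P(1-w)\le4/(C_0\eta)\le\lambda^2\eta^4/\gamma_4^4$. For every unit vector $v$, the Cauchy--Schwarz inequality gives
\[
P\{(1-w)(v^Ts)^2\}\le\gamma_4^2\{P(1-w)\}^{1/2}\le\lambda\eta^2 .
\]
Since $Ps=0$, it follows that $|P(ws)|\le\eta$ and $(1-2\eta^2)I_p\preceq\widehat V\preceq I_p$. Since $Pu=0$, we have $D-\widehat D=P\{(1-w)su^T\}$. Hence
\[
|(D-\widehat D)a|\le\eta\{\lambda\,a^TI(\tilde\theta)a\}^{1/2}\le\eta|Da|,\qquad a\in\R^p .
\]
Thus $\widehat D$ is invertible, and
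\[
(1-2\eta)(1-\eta)^2\,\Sigma(\tilde\theta)^{-1}\preceq\widehat\Sigma^{-1}\preceq\frac{(1-2\eta)(1+\eta)^2}{1-2\eta^2}\,\Sigma(\tilde\theta)^{-1}.
\]
The factor on the left is strictly larger than $(1-2\eta)^2$, and the factor on the right is strictly smaller than one. Continuity of $\Sigma$ proves Part 1.

\medskip\noindent\emph{Part 2.} The function $g$ is bounded by $2M$ and has $Pg=0$. Insert (\ref{eq:drift}) into the definition of $\widehat\theta$. The terms in $\tilde\theta-\theta_n$ cancel, which leaves
\[
\sqrt n(\widehat\theta-\theta_n)=\widehat D^{-1}\big\{\sqrt n(\mathbb P^{(3)}-G_n)g+\eps Qg\big\}+o(1).
\]
Define
\[
Z_n=\widehat\Sigma^{-1/2}\widehat D^{-1}\sqrt n(\mathbb P^{(3)}-G_n)g,\qquad b_n=\eps\widehat\Sigma^{-1/2}\widehat D^{-1}Qg .
\]
Given $\mathcal F_n$, the third block supplies $(1-2\eta)n+O(1)$ i.i.d.\ bounded values of $g$, with covariance $\widehat V+o(1)$. The Lindeberg theorem applies along every sequence of realizations of $g$, and gives the conditional limit of $Z_n$. Moreover,
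\[
|b_n|^2=(1-2\eta)\,\eps^2(Qg)^T\widehat V^{-1}Qg\le\eps^2|Qg|^2 .
\]
This is bounded, and it tends to zero if $Q=P_{\theta_n}$. It also gives
\begin{equation}\label{eq:bn}
|b_n|\le\eps\{|Q(ws)|+\eta\}.
\end{equation}

\medskip\noindent\emph{Part 3.} For an $\eta$-net of the sphere, $|y|\le(1-\eta^2/2)^{-1}\max_{v\in\mathcal V}|v^Ty|$ for all $y\in\R^p$. The standard screen has $t\ge1$. So on the event of Lemma \ref{lem:screen}, (\ref{eq:bn}) gives
\[
|b_n|\le\eps\Big\{\frac{1+3\eta}{1-\eta^2/2}\,t+\eta\Big\}\le(1+5\eta)\eps t .
\]
Since $L\ge3p$, we have $3e^{-L/\eta}\le\frac12e^{-p/\eta}$. \done

\subsection{Proof of Theorems \ref{thm:null} and \ref{thm:main} and Corollary \ref{cor:test}}\label{app:main}

Let $Z_{in}$ and $b_{in}$ be the vectors of Theorem \ref{thm:est} for sample $i$. Put $S_n=\sum_i\omega_i\Psi_i^T\widehat\Sigma_i\Psi_i$ and
\begin{equation}\label{eq:Bn}
\Gamma_i=\sqrt{\omega_i}\,S_n^{-1/2}\Psi_i^T\widehat\Sigma_i^{1/2},\qquad W_n=S_n^{-1/2}W,\qquad B_n=\Gamma_1b_{1n}+\Gamma_2b_{2n}.
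\end{equation}
These quantities are $\mathcal F_n$-measurable, and $\Gamma_1\Gamma_1^T+\Gamma_2\Gamma_2^T=I_r$. Both estimators are $\sqrt n$-consistent, so a first-order expansion of $\psi$ gives
\[
\sqrt{\frac{nm}{n+m}}\;\widehat\psi=W+\sum_i\sqrt{\omega_i}\,\Psi_i^T\widehat\Sigma_i^{1/2}(Z_{in}+b_{in})+o_P(1).
\]
The matrix inverted in $T_{m,n}$, multiplied by $nm/(n+m)$, is $S_n+o_P(1)$. With probability tending to one, $S\preceq S_n\preceq(1-2\eta)^{-2}S$. This proves the bounds on $|W_n|$ and shows that
\[
T_{m,n}=|W_n+B_n+\Gamma_1Z_{1n}+\Gamma_2Z_{2n}|^2+o_P(1).
\]
Given $\mathcal F_n$, the vectors $Z_{1n}$ and $Z_{2n}$ are independent, so $\Gamma_1Z_{1n}+\Gamma_2Z_{2n}$ is asymptotically $N(0,I_r)$. Non-central chi-square distribution functions with bounded non-centrality are equicontinuous, and the stated approximation follows.

Next, $|B_n|^2\le|b_{1n}|^2+|b_{2n}|^2$. Parts 2 and 3 of Theorem \ref{thm:est} give the claims on $B_n$. The particular value of $q$ exceeds $8$, and it yields $b^*\le\frac32\sqrt2\,e\,\eps\gamma_q\le6\eps\gamma_q$. This proves Theorem \ref{thm:main}.

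Under an uncontaminated null, $W_n=0$ and $B_n=o_P(1)$, which gives the $\chi^2_r$ limit. Under a fixed alternative, Theorem \ref{thm:est} shows that $\widehat\psi$ has a non-zero limit and that the inverted matrix is $O_P(1/n)$. This proves Theorem \ref{thm:null}. Corollary \ref{cor:test} follows by taking expectations in Theorem \ref{thm:main}, because $\chi^2_r(\delta)$ increases stochastically with $\delta$. \done

\subsection{Proof of Theorem \ref{thm:exact}: The power of screened tests}

Write $\eps=\eps_r$, $\rho=\rho_r$ and $c=(\sigma_1+\sigma_2)\bar\eps$. If $\delta=O(\sqrt r)$, then $(\chi^2_r(\delta)-r-\delta)/\sqrt{2r}$ is asymptotically standard normal. Hence, if $\rho_{(k)}/r^{1/4}\to y_k$ for $k=0,1$,
\begin{equation}\label{eq:clt}
\Pr\big\{\chi^2_r(\rho_{(1)}^2)>\chi^2_{r,\alpha}(\rho_{(0)}^2)\big\}\to\Phi\Big(\frac{y_1^2-y_0^2}{\sqrt2}-z_{1-\alpha}\Big).
\end{equation}
Note also that $(\bar\rho-c)^2-c^2=\bar\rho(\bar\rho-2c)$.

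The constant test shows that $\Pi_r\ge\alpha$, so assume that $\bar\rho>2c$. We may also assume that $\bar\eps>0$. Indeed, the guarantees for one radius hold for all smaller radii, so the case $\bar\eps=0$ follows by letting $\bar\eps\downarrow0$. Fix an admissible $\eta<\alpha$.

\medskip\noindent\emph{The estimating function.} In the one-coordinate model, centre and standardize the clipped score $u_\vartheta\min(1,K'/|u_\vartheta|)$. Its efficiency tends to one as $K'\to\infty$. If $h$ is continuous with at most quadratic growth, then $\vartheta\mapsto F_\vartheta h(u_\vartheta)$ is continuous; this follows from the $L^2$-continuity of $\sqrt{f_\vartheta}$ and $u_\vartheta\sqrt{f_\vartheta}$ by dominated convergence along subsequences. So for large $K'$, Assumption (B) holds near $\vartheta_{10}$ and $\vartheta_{20}$ with $\lambda=(1-\eta)^2$, some $\kappa_0>0$ and some bound $K$.

Stack $r$ such functions to form $s_\theta$. Then $\lambda$ is unchanged. By Hoeffding's inequality, $\gamma_4$ and $\gamma_8$ can be chosen independently of $r$. For independent centred variables $V_j$, symmetrization and the inequalities of Khintchine and Jensen give
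\[
E\Big|\sum_jV_j\Big|\ge\frac1{2\sqrt2}E\Big(\sum_jV_j^2\Big)^{1/2}\ge\frac1{2\sqrt2}\Big\{\sum_j(E|V_j|)^2\Big\}^{1/2}.
\]
So we may take $\kappa=\kappa_0/(2\sqrt2)$, and $C_0$ does not depend on $r$.

\medskip\noindent\emph{Two screens.} View $v\in\R^p$ as $r$ blocks $v_j\in\R^d$, and let $k=\lceil\log^2r\rceil$.

The first screen is for sparse directions. For each set of $k$ blocks, it contains a $\frac12$-net of the unit sphere of the vectors supported on those blocks. It has at most $r^k5^{dk}$ points, so we may take $L=O(\log^3r)=o(\eps^2)$. With $q=8$ its threshold is $t'=O(1)$.

The second screen is an $\eta$-net of the symmetric convex body
\[
\mathcal C=\{v:|v|\le1,\ \max_j|v_j|\le k^{-1/2}\},
\]
in the norm whose unit ball is $\mathcal C$. We may take $L=p\log(3/\eta)$, and we choose $q=\log r$. A centred variable with $|V|\le\ell$ satisfies $Ee^V\le\exp(\frac12e^\ell EV^2)$. Hence, for $v\in\mathcal C$,
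\[
P_\theta\exp(\pm\sqrt q\,v^Ts_\theta)\le\exp\Big(\frac q2\,e^{K\sqrt{q/k}}\Big).
\]
Since $|x|^q\le(\sqrt q/e)^qe^{\sqrt q|x|}$ and $q/k\to0$, we may take $\gamma=(1+o(1))\sqrt{q/e}$. Also $C_0(1+L/\eps^2)=r^{1/2+o(1)}$, whose $q$-th root tends to $\sqrt e$. The threshold is therefore $t''=(1+o(1))\sqrt{\log r}$.

\medskip\noindent\emph{The shift.} Separating the $k$ largest blocks writes any unit vector as the sum of a vector supported on $k$ blocks and an element of $\mathcal C$. On the events of Lemma \ref{lem:screen} for the two screens, it follows that
\[
|Q(ws)|\le(1+3\eta)\Big(2t'+\frac{t''}{1-\eta}\Big).
\]
Now $(1+3\eta)/(1-\eta)<1+5\eta$. By (\ref{eq:bn}), for large $r$ both samples satisfy $|b_{in}|\le(1+5\eta)\eps\sqrt{\log r}$. The exceptional event has probability at most $12e^{-1/\eta}+o(1)\le\eta+o(1)$ as $n\to\infty$.

Parts 1 and 2 of Theorem \ref{thm:est} were proved for two screens, so the chi-square approximation of Section \ref{app:main} applies. Part 1, the information inequality and the value of $\lambda$ give
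\[
I(\theta_{i0})^{-1}\preceq\widehat\Sigma_i\preceq(1-3\eta)^{-2}I(\theta_{i0})^{-1}
\]
with probability tending to one. Moreover $\omega_i\Psi_i^TI(\theta_{i0})^{-1}\Psi_i=\sigma_i^2I_r$. In (\ref{eq:Bn}) we thus have $\|\Gamma_i\|\le\sigma_i/(1-3\eta)$ and $|W_n|\ge(1-3\eta)|W|$. Outside the exceptional events,
\[
|B_n|\le b_\eta:=\frac{1+5\eta}{1-3\eta}\,(\sigma_1+\sigma_2)\,\eps\sqrt{\log r}.
\]

The test that rejects when $T_{m,n}>\chi^2_{r,\alpha-\eta}(b_\eta^2)$ therefore has asymptotic level at most $\alpha$. When $|W|\ge\rho$, its asymptotic power is at least
\[
\Pr\Big\{\chi^2_r\big(\{(1-3\eta)\rho-b_\eta\}_+^2\big)>\chi^2_{r,\alpha-\eta}(b_\eta^2)\Big\}-\eta .
\]
Let $r\to\infty$ and then $\eta\to0$. By (\ref{eq:clt}), this bound tends to the right side of (\ref{eq:exact}). A diagonal choice of the tuning constants attains that limit. \done

\subsection{A contamination that is hard to detect}

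\begin{lemma}\label{lem:hidden}
Fix $a\in(0,1)$. Let $\xi_1,\dots,\xi_r$ be i.i.d.\ with a fixed bounded law of mean $0$ and variance $1$. For large $r$ and each $v\in\{\pm r^{-1/2}\}^r$, there is a bounded function $\pi_v\ge0$ of $\xi$ with $E\pi_v=1$ and
\[
\big\|\pi_v-1-a^2\sqrt{\log r}\;v^T\xi-R_v\big\|_2=o(r^{-1/4}).
\]
Here $R_v$ is a real linear combination of products of two or more distinct $\xi_j$, and
\[
|E(R_vR_{v'})|\le o(r^{-1/2})\,\{1+r(v^Tv')^2\}.
\]
Both bounds are uniform in $v$ and $v'$.
\end{lemma}

\noindent\emph{Proof.} Constants may depend on $a$ and on the law of $\xi_1$. Put $h=a\sqrt{\log r}$ and $\Xi=v^T\xi$. Let
\[
H(x)=(1-a)^{-1/2}\exp\Big\{\frac{x^2}2-\frac{(x-h)^2}{2(1-a)}\Big\}.
\]
This is the density ratio of $N(h,1-a)$ to $N(0,1)$, and it is positive and bounded. A Gaussian integral shows that $H(x)$ is the mean of $e^{\zeta x-\zeta^2/2}$ when $\zeta=h+\mathrm iN(0,a)$. The integrand is entire and has Gaussian decay on vertical lines, because $a<1$. Moving the line of integration gives
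\[
H(x)=\int e^{\zeta x-\zeta^2/2}\,d\nu,\qquad \zeta=\frac h2+\mathrm iy,\qquad d\nu=(2\pi a)^{-1/2}e^{(\zeta-h)^2/(2a)}\,dy .
\]
In the same way, all moments of $\zeta$ under the complex measure $\nu$ are real, with $\int d\nu=1$ and $\int\zeta\,d\nu=h$. Also
\begin{equation}\label{eq:Lambda}
\Lambda:=\int(1+|\zeta|)^4e^{|\zeta|^2/2}\,d|\nu|\le Ch^4e^{h^2/8+h^2/(8a)}\le Ch^4r^{a/4}=o(r^{1/4}).
\end{equation}

\emph{Approximation by a product.} Let $\mathcal E_\zeta=e^{\zeta\Xi-\zeta^2/2}$ and $\mathcal M_\zeta=\prod_j(1+\zeta v_j\xi_j)$. We claim that, on the line $\operatorname{Re}\zeta=h/2$,
\begin{equation}\label{eq:EM}
\|\mathcal E_\zeta-\mathcal M_\zeta\|_2\le Cr^{-1/2}(1+|\zeta|)^3e^{|\zeta|^2/2}.
\end{equation}
We have $Ee^{h\Xi}=\exp\{h^2/2+O(h^3r^{-1/2})\}$, so $\|\mathcal E_\zeta\|_2^2\le Ce^{|\zeta|^2}$. Also $\|\mathcal M_\zeta\|_2^2=(1+|\zeta|^2/r)^r\le e^{|\zeta|^2}$. This proves (\ref{eq:EM}) for $|\zeta|>r^{1/6}$.

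For $|\zeta|\le r^{1/6}$, expanding the logarithms gives $\mathcal M_\zeta=\mathcal E_\zeta e^\Omega$, where
\[
\Omega=-\frac{\zeta^2}{2r}\sum_j(\xi_j^2-1)+O(|\zeta|^3r^{-1/2}).
\]
Let $\tilde E$ denote expectation under the law tilted by $e^{h\Xi}$. Then
\[
\|\mathcal E_\zeta-\mathcal M_\zeta\|_2^2=\|\mathcal E_\zeta\|_2^2\;\tilde E|e^\Omega-1|^2 .
\]
Under the tilted law the $\xi_j$ are independent and bounded, and $\tilde E\xi_j^2=1+O(hr^{-1/2})$. By Hoeffding's inequality, $X=r^{-1/2}\sum_j(\xi_j^2-\tilde E\xi_j^2)$ is uniformly sub-Gaussian. Since $h\le2|\zeta|$,
\[
|\Omega|\le Cr^{-1/2}(1+|\zeta|)^3(1+|X|)\le C'(1+|X|).
\]
The inequality $|e^\Omega-1|\le|\Omega|e^{|\Omega|}$ now gives (\ref{eq:EM}).

\emph{The density.} Put $R_v=a\int(\mathcal M_\zeta-1-\zeta\Xi)\,d\nu$, which has the stated form. Integrating (\ref{eq:EM}) gives
\[
\|H(\Xi)-1-h\Xi-R_v/a\|_2\le C\Lambda r^{-1/2}=o(r^{-1/4}).
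\]
In particular $EH(\Xi)=1+o(r^{-1/4})$. Therefore
\[
\pi_v=1+a\{H(\Xi)-EH(\Xi)\}
\]
is non-negative for large $r$. It is bounded, has mean one and satisfies the first bound of the lemma.

\emph{Inner products.} Let $x=v^Tv'$ and $\mathcal K(z)=\prod_j(1+zv_jv_j')$. By independence,
\[
E(R_vR_{v'})=a^2\iint\{\mathcal K(\zeta\zeta')-1-\zeta\zeta'x\}\,d\nu(\zeta)\,d\nu(\zeta').
\]
Each $v_jv_j'$ equals $\pm1/r$. With $l=r|x|$, pairing the factors of opposite sign gives
\[
\mathcal K(z)=(1-z^2/r^2)^{(r-l)/2}(1\pm z/r)^l .
\]
The coefficients of this polynomial are dominated in modulus by those of
\[
\mathcal K_+(z)=(1+z^2/r^2)^{(r-l)/2}(1+z/r)^l .
\]
For $z\ge0$ we have $\mathcal K_+(z)\le e^z$, $0\le(\log\mathcal K_+)'(z)\le z/r+|x|$ and $(\log\mathcal K_+)''(z)\le1/r$. Since $\mathcal K_+''$ is increasing there, Taylor's formula gives, for complex $z$,
\[
|\mathcal K(z)-1-zx|\le\frac{|z|^2}2\,e^{|z|}\Big\{\Big(\frac{|z|}r+|x|\Big)^2+\frac1r\Big\}
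\le(1+|z|)^4e^{|z|}\Big(x^2+\frac1r\Big).
\]
Now use $1+|\zeta\zeta'|\le(1+|\zeta|)(1+|\zeta'|)$ and $|\zeta\zeta'|\le(|\zeta|^2+|\zeta'|^2)/2$. We obtain $|E(R_vR_{v'})|\le\Lambda^2(x^2+1/r)$, and (\ref{eq:Lambda}) finishes the proof. \done

\subsection{Proof of Theorem \ref{thm:exact}: The bound for all tests}

The function $\Pi_r$ is non-increasing in $\eps$ and non-decreasing in $\rho$. So it suffices to bound $\limsup_r\Pi_r$ when $\bar\eps<\infty$ and $\bar\rho>2c$. Then $\eps\le r^{1/4}$ for large $r$.

\medskip\noindent\emph{The local sequences.} Define the one-coordinate functions
\[
z_i=\sigma_i^{-1}\sqrt{\omega_i}\;\dot\psi_i^TI_{(i)}^{-1}u_{\vartheta_{i0}},\qquad i=1,2 .
\]
They have mean $0$ and variance $1$ under $F_{\vartheta_{i0}}$. Fix $a\in(0,1)$. Choose bounded functions $\bar z_i$ with mean $0$, variance $1$ and $\|\bar z_i-z_i\|_2\le1-a$. Apply Lemma \ref{lem:hidden} with $\xi_j=\bar z_i(x_j)$ to obtain $\pi_{i,v}$ and $R_{i,v}$. Put
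\[
t=a^2\sqrt{\log r},\qquad b=(\sigma_1+\sigma_2)\eps t,\qquad \rho_{(0)}=b,\qquad\rho_{(1)}=\rho-b .
\]
For $k\in\{0,1\}$ and $v\in\{\pm r^{-1/2}\}^r$, define a local sequence as follows. The $j$-th block of $\Delta_i$ is
\[
\{\sigma_i\rho_{(k)}-(-1)^k\eps t\}\;v_j\,\sigma_i^{-1}\sqrt{\omega_i}\,I_{(i)}^{-1}\dot\psi_i ,
\]
and $Q_{in}$ has density proportional to $\pi_{i,(-1)^kv}$ with respect to $P_{\theta_{in}}$. Then
\[
W=\{\rho_{(k)}-(-1)^kb\}\,v .
\]
For $k=1$ this gives $|W|=\rho$. For $k=0$ it gives $W=0$. In that case the rank condition and the implicit function theorem let us change $\theta_{1n}$ by $o(n^{-1/2})$ so that the sequence is exactly null.

\medskip\noindent\emph{The limit experiment.} Keep $r$ fixed. Each $\pi_{i,v}$ is bounded and has mean one under $P_{\theta_{i0}}$. Assumption (A) therefore gives
\[
\sqrt{n_i}\big(\sqrt{dG_{in}}-\sqrt{dP_{\theta_{i0}}}\big)\to\tfrac12g_i\sqrt{dP_{\theta_{i0}}}\ \text{ in }L^2,\qquad
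g_i=\Delta_i^Tu_{\theta_{i0}}+\eps(\pi_{i,(-1)^kv}-1).
\]
Write $g^k_v=(g_1,g_2)$, an element of $\mathbb H=L^2(P_{\theta_{10}})\oplus L^2(P_{\theta_{20}})$. Let $\mathbb G$ be the isonormal Gaussian process on $\mathbb H$, and put
\[
\mathcal L(g)=\exp\{\mathbb G(g)-\|g\|^2/2\}.
\]
Differentiability in quadratic mean implies local asymptotic normality \citep[Lemma 25.14]{vdV}. So the likelihood ratios of our $2^{r+1}$ sequences, relative to the uncontaminated base point, converge jointly to the $\mathcal L(g^k_v)$.

When experiments converge to a dominated limit, every pointwise limit of power functions is the power function of a test in the limit experiment \citep[Theorem 15.1]{vdV}. We apply this along a subsequence. It follows that $\Pi_r$ is at most the supremum of $\min_vE\{\varphi\mathcal L(g^1_v)\}$ over tests $\varphi$ with $\max_vE\{\varphi\mathcal L(g^0_v)\}\le\alpha$.

\medskip\noindent\emph{Comparison with spherical mixtures.} For a pair $f=(f_1,f_2)$ of centred one-coordinate functions and $v\in\R^r$, let $v\otimes f\in\mathbb H$ have the components $\sum_jv_jf_i(x_j)$. Then $\langle v\otimes f,v'\otimes f'\rangle=v^Tv'\langle f,f'\rangle$. Put
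\[
z_*=(\sigma_1z_1,\sigma_2z_2),\qquad f^k=\rho_{(k)}z_*+(-1)^k\eps t\,(\bar z_1-z_1,\bar z_2-z_2),\qquad R_v=(R_{1,v},R_{2,v}).
\]
Note that $\|z_*\|=1$ and that $R_v$ is orthogonal to every $v'\otimes f$. Lemma \ref{lem:hidden} and $\eps\le r^{1/4}$ give, uniformly as $r\to\infty$,
\begin{equation}\label{eq:approx}
\big\|g^k_v-v\otimes f^k-\eps R_{(-1)^kv}\big\|=o(1),\qquad
\eps^2|\langle R_v,R_{v'}\rangle|\le o(1)\{1+r(v^Tv')^2\}.
\end{equation}

Let $\mathcal L_k$ be the average of $\mathcal L(v\otimes f^k+\eps R_{(-1)^kv})$ over the sign vectors $v$. Let $\mathcal L_k^*$ be the average of $\mathcal L(\rho_{(k)}v\otimes z_*)$ over $v$ uniform on the unit sphere. Since $E|\mathcal L(g)-\mathcal L(g')|\le\|g-g'\|$, the first bound in (\ref{eq:approx}) shows that the average of $\mathcal L(g^k_v)$ differs from $\mathcal L_k$ by $o(1)$ in $L^1$.

To compare $\mathcal L_k$ with $\mathcal L_k^*$, use $E\{\mathcal L(g)\mathcal L(g')\}=e^{\langle g,g'\rangle}$. Let $v$ and $v'$ be independent, each uniform either on the sign vectors or on the sphere. In every case $X=\sqrt r\,v^Tv'$ converges in law to $N(0,1)$ and satisfies $Ee^{yX}\le e^{y^2/2}$ for all real $y$. Hence variables of the form $\exp\{O(1)X+o(1)(1+X^2)\}$ are uniformly integrable. Let $f=\lim_rr^{-1/4}f^k$ and $f^*=\lim_rr^{-1/4}\rho_{(k)}z_*$. By the second bound in (\ref{eq:approx}),
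\[
\lim_{r\to\infty}E(\mathcal L_k-\mathcal L_k^*)^2=e^{\|f\|^4/2}+e^{\|f^*\|^4/2}-2e^{\langle f,f^*\rangle^2/2}.
\]
Here $\|f^*\|\le\bar\rho$ and $\|f-f^*\|\le\sqrt2\,\bar\eps(1-a)$, so the right side tends to zero as $a\uparrow1$. Consequently there are numbers $e_a>0$, tending to zero as $a\uparrow1$, such that for all large $r$
\[
\Pi_r\le e_a+\sup\big\{E(\varphi\mathcal L_1^*):E(\varphi\mathcal L_0^*)\le\alpha+e_a\big\}.
\]

\medskip\noindent\emph{Conclusion.} Write $\mathbb G(v\otimes z_*)=v^TZ$, where $Z$ is $N(0,I_r)$. By rotation invariance, $\mathcal L_k^*$ is a function of $|Z|^2$, namely the density ratio of $\chi^2_r(\rho_{(k)}^2)$ to $\chi^2_r$. The non-central chi-square family has monotone likelihood ratio, and $\rho_{(1)}>\rho_{(0)}$ for large $r$. By the Neyman--Pearson lemma, the last supremum equals
\[
\Pr\big\{\chi^2_r((\rho-b)^2)>\chi^2_{r,\alpha+e_a}(b^2)\big\}.
\]
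Since $b/r^{1/4}\to a^2c$, (\ref{eq:clt}) gives
\[
\limsup_{r\to\infty}\Pi_r\le e_a+\Phi\Big(\frac{\bar\rho(\bar\rho-2a^2c)}{\sqrt2}-z_{1-\alpha-e_a}\Big).
\]
Letting $a\uparrow1$ completes the proof. \done

\end{document}
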